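\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cc}{\mathrm{c}}

\title{Real-Time Quadratic Gaussian Privacy Games\\ against an Eavesdropper with Hindsight}
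\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender observes a stationary Gaussian data stream and reports to a receiver, which estimates a state in real time. A malicious agent stores the reports and estimates a private process from the whole record. Costs are quadratic, and any side information is common to all players. We show that the value of this game over all causal policies is the minimum of a convex functional of Nehari type, and that a time-invariant filter with added Gaussian noise attains it. If there is no side information and the map from the data to the private process is bounded above and below, silence becomes optimal exactly when the privacy ratio reaches a squared Hankel norm. If, in addition, the stream is scalar and the state model is rational, an equilibrium is explicit up to finitely many coefficients. In that case, between the regimes of full disclosure and silence, no linear time-invariant policy that is noise-free or finite-dimensional is optimal. Finally, for rational models with simple eigenvalue crossings, the gap between the value with delay $L$ and the value with unlimited delay is asymptotic to an explicit constant times $L^{-2}$.
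\end{abstract}

\section{Introduction}
Sensors in power, water and transport networks report continually. An operator needs each reading at once, but someone who wants to learn the habits of a customer can wait. That party can store the reports and use later ones to uncover what earlier ones concealed. Farokhi, Sandberg, Shames and Cantoni~\cite{FSSC} modelled the conflict between accuracy and privacy in such infrastructures as a game with a single message. They found a linear equilibrium and observed that, for scalar messages, it uses no noise. In this paper, we solve the game for data streams, with a receiver that works in real time and a malicious agent that has hindsight.

Specifically, let $H$ and $W$ be the transfer functions from the whitened data of the sender to the state and to the private process, and let $\delta$ be the privacy ratio. Without side information, the largest gain over silence that any causal policy can secure is
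\begin{equation}\label{eq:intro}
\min_{Q\ \text{strictly anticausal}}\ \frac{1}{2\pi}\int_{-\pi}^{\pi}\Tr\big((H+Q)^*(H+Q)-\delta W^*W\big)_+\dd\omega,
\end{equation}
where $(\cdot)_+$ is the positive part of a Hermitian matrix. The competing policies may be nonlinear, randomized and time-varying. Theorem~\ref{thm:value} proves this, allows for common side information, and constructs an equilibrium.

We then determine what the equilibrium looks like. Suppose that there is no side information and that $W^*W$ is bounded with a bounded inverse. The privacy ratio at which silence becomes optimal is then a squared Hankel norm (Corollary~\ref{cor:threshold}). If the stream is also scalar and $H$ is rational, an equilibrium is given by a water-filling rule with a rational water level (Theorem~\ref{thm:scalar}). Between the regimes of full disclosure and silence, this equilibrium uses noise and has no finite-dimensional realization (Theorem~\ref{thm:noise}). Our last result, Theorem~\ref{thm:delay}, gives the price of timeliness for rational models, with or without side information. If the eigenvalues that govern the game cross zero one at a time, with nonzero slopes $s_j$, then a delay of $L$ steps leaves a loss of $(\frac{\pi}{6}\sum_j|s_j|+o(1))L^{-2}$. If they never vanish, the loss is exponentially small.

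The problem is related to work on private filtering. Differentially private filters were developed in~\cite{LeNyPappas}. In the mean-square design of~\cite{LeNy}, the pre-filter is optimized for a noncausal receiver, and causality is imposed afterwards at some loss. Optimal spectra of additive masks under an information-theoretic leakage measure are found in~\cite{FangZhu}. Causal release mechanisms for smart meters are trained from data in~\cite{Shateri}, and obfuscation against a smoother is treated as a stochastic control problem in~\cite{MolloyNair}. Here, causality is part of the optimization, and no form is assumed for the mechanism.

The closest results belong to the literature on strategic communication. Tamura~\cite{Tamura} solved static quadratic Gaussian persuasion by optimizing over the covariance of the posterior mean, and the static privacy game is treated this way in~\cite{KGY}. Myopic dynamic senders are studied in~\cite{FTL}. Sayin, Akyol and Ba\c{s}ar~\cite{SAB} solved finite-horizon games in which all estimates are made in real time. They used a semidefinite program and found that memoryless, noise-free linear rules are optimal. Our upper bound uses the same covariance relaxation. With hindsight, however, the relaxation must track the entire trajectory, so its size is unbounded. To our knowledge, the formula~\eqref{eq:intro}, the threshold, the form of the equilibrium and the delay law are new. We also borrow several classical ideas. The term $Q$ is a multiplier for causality, as in Wiener--Hopf theory and in information relaxation duality~\cite{BSS}. The proof of Theorem~\ref{thm:scalar} adapts the treatment of extremal problems with rational kernels~\cite[Ch.~8]{Duren}. The transition band in Theorem~\ref{thm:delay} is shaped by a function that Vaaler~\cite{Vaaler} studied for use in number theory.

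Section~\ref{sec:problem} sets up the game. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:example} works through a first-order example, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}
Time is indexed by $t\in\mathbb{Z}$, and $\zeta=e^{i\omega}$ denotes the unit delay. A \emph{filter} is a square-integrable matrix function $G=\sum_{k\in\mathbb{Z}}G_k\zeta^k$ with real coefficients. It acts by $(G\eps)_t=\sum_kG_k\eps_{t-k}$. A function is \emph{causal} if $G_k=0$ for $k<0$, and $[G]_\cc=\sum_{k\geq0}G_k\zeta^k$ is the causal part of $G$. We write $G^*$ for the conjugate transpose and $|\cdot|$ for the Euclidean or Frobenius norm. An integral without limits means $\frac1{2\pi}\int_{-\pi}^{\pi}\cdot\dd\omega$, and $\|G\|^2=\int|G|^2$. Spectral densities are normalized so that $G\eps$ has density $GG^*$ when $\eps$ is standard white noise. Relations between functions of $\omega$ hold almost everywhere. Finally, $\eps^t=(\eps_s)_{s\leq t}$.

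The sender observes the data $\eps_t\in\R^d$. The state is $x_t\in\R^{n_x}$, the private information is $w_t\in\R^{n_w}$, and the side information is $z_t\in\R^{n_z}$. The following assumption is in force throughout.

\begin{assumption}\label{as:model}
The vectors $\eps_t$ are independent and standard Gaussian, and
\[
x=H\eps+x',\qquad w=W\eps+w',\qquad z=Z\eps .
\]
Here $H$ and $W$ are filters, $Z$ is a causal filter, and $(x',w')$ is a zero-mean stationary process with finite variance that is independent of $\eps$.
\end{assumption}

This covers a sender that measures any full-rank, purely nondeterministic process that includes $z$ and is jointly Gaussian and stationary with $(x,w)$, all with zero mean. One takes $\eps$ to be the normalized innovations of the measurements. The sender may thus see $(x,w,z)$ itself, as in~\cite{FSSC}, or only a noisy meter reading. The case $Z=0$ is that of no side information. We write $H_\cc=[H]_\cc$.

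\subsection{Receiver}
At time $t$, the receiver knows the messages $y^t$ and the side information $z^t$. It seeks to minimize $\E|x_t-\hat x_t|^2$, so its best response is
\begin{equation}\label{eq:receiver}
\hat x_t=\E\{x_t\mid y^t,z^t\}.
\end{equation}
A receiver that tolerates a delay of $L$ steps estimates $x_{t-L}$ instead. This is the same problem with $H$ replaced by $\zeta^LH$.

\subsection{Malicious Agent}
The malicious agent knows the entire sequences $y$ and $z$. It seeks to minimize $\E|w_t-\hat w_t|^2$, so its best response is
\begin{equation}\label{eq:malicious}
\hat w_t=\E\{w_t\mid y,z\}.
\end{equation}
The two agents may be a single organization that provides a service now and examines its archive later.

\subsection{Sender}
A policy $\gamma$ is a sequence of Borel maps that produce the messages $y_t=\gamma_t(\eps^t,r)$ in a Euclidean space of the sender's choice. The private randomness $r$ is independent of $(\eps,x',w')$. For a privacy ratio $\delta>0$, the cost of the sender is
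\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(\E|x_t-\hat x_t|^2-\delta\,\E|w_t-\hat w_t|^2\big).
\]
Under~\eqref{eq:receiver} and~\eqref{eq:malicious}, this equals $\E|x_0|^2-\delta\,\E|w_0|^2-U(\gamma)$, where
\[
U(\gamma)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\big(\E|\hat x_t|^2-\delta\,\E|\hat w_t|^2\big)
\]
is the \emph{gain} of the policy. A policy is \emph{stationary} if $(\eps,y)$ is a stationary process.

\subsection{Equilibrium}
\begin{definition}
The \emph{value} of the game is $V=\sup_\gamma U(\gamma)$. A policy $\gamma$, together with the responses~\eqref{eq:receiver} and~\eqref{eq:malicious}, is an \emph{equilibrium} if $U(\gamma)=V$.
\end{definition}

\begin{remark}
As in~\cite{FSSC}, the sender is a Stackelberg leader. We require the followers to respond optimally to every policy. An uninformative policy is therefore an equilibrium only when the sender cannot do better.
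\end{remark}

\section{Main Results}\label{sec:results}
Let $\Pi_z(\omega)$ be the orthogonal projection onto the range of $Z(\omega)^*$, and let $P=I-\Pi_z$. Let $\cP$ be the set of Hermitian $d\times d$ filters $\Pi$ with $\Pi_z\leq\Pi\leq I$. Let $\cA$ be the space of $n_x\times d$ filters $Q$ with $Q_k=0$ for all $k\geq0$. Define
\begin{gather*}
M_Q=(H+Q)^*(H+Q)-\delta W^*W,\qquad J(\Pi,Q)=\int\Tr(\Pi M_Q),\\
D(Q)=\int\big[\Tr(\Pi_zM_Q)+\Tr(PM_QP)_+\big].
\end{gather*}
Writing $\Pi=\Pi_z+X$ with $0\leq X\leq P$ and maximizing at each frequency shows that $D(Q)=\max_{\Pi\in\cP}J(\Pi,Q)$. We call $(\Pi,Q)\in\cP\times\cA$ a \emph{saddle pair} if
\begin{equation}\label{eq:saddle}
\text{(a)}\quad J(\Pi,Q)=D(Q),\qquad\qquad\text{(b)}\quad (H+Q)\Pi\ \text{is causal}.
\end{equation}
The first theorem solves the game in these terms.

\begin{theorem}\label{thm:value}
For every $\delta>0$, we have $V=\min_{Q\in\cA}D(Q)$. Moreover:
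\begin{enumerate}
\item A saddle pair exists.
\item Let $(\Pi,Q)$ be any saddle pair and put $h=H+Q$. Then $V=D(Q)$, and
\begin{equation}\label{eq:policy}
y=F\eps+v,\qquad F=h\Pi,
\end{equation}
is an equilibrium, where $v$ is independent stationary Gaussian noise with spectral density $N=h(\Pi-\Pi^2)h^*$. At this equilibrium, $\hat x_t=y_t$.
\item For a stationary policy $\gamma$, the process $\E\{\eps_t\mid y,z\}$ has a spectral density $\Pi_\gamma\in\cP$. If $\gamma$ is an equilibrium and $Q$ minimizes $D$, then $(\Pi_\gamma,Q)$ is a saddle pair.
\end{enumerate}
\end{theorem}

\begin{proof}
First, we bound the gain of an arbitrary policy $\gamma$. Put $\hat\eps_t=\E\{\eps_t\mid y,z\}$ and consider the block matrix $\Sigma=[\E\{\hat\eps_s\hat\eps_{s'}^\top\}]_{s,s'\in\mathbb{Z}}$. Conditional expectations are orthogonal projections, so $\Sigma_z\leq\Sigma\leq I$ as operators on $\ell^2(\mathbb{Z};\R^d)$. Here $\Sigma_z$ is the covariance of $\E\{\eps\mid z\}=\Pi_z\eps$. Define $\Sigma^{(T)}$ by
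\[
\Sigma^{(T)}_{s,s'}=\frac1T\sum_{t=1}^T\Sigma_{s+t,s'+t}.
\]
These operators satisfy the same bounds, so a subsequence converges weakly. The limit is shift-invariant, since $\Sigma^{(T)}$ differs from its shift by at most $2/T$ in norm. The limit is therefore a stationary covariance with a spectral density $\Pi\in\cP$. Along the subsequence, for every filter $G$ with $d$ columns,
\begin{equation}\label{eq:average}
\frac1T\sum_{t=1}^T\E\big|\E\{(G\eps)_t\mid y,z\}\big|^2\longrightarrow\int\Tr(G\Pi G^*),
\end{equation}
because the left side is a finite sum of quadratic forms of $\Sigma^{(T)}$ at fixed vectors. If $\gamma$ is stationary, then $\Sigma^{(T)}=\Sigma$ and $\Pi=\Pi_\gamma$.

Take any $Q\in\cA$ and put $h=H+Q$. Both $(Q\eps)_t$ and $x'_t$ have zero mean and are independent of $(\eps^t,r)$. Hence
\begin{equation}\label{eq:future}
\hat x_t=\E\{(h\eps)_t\mid y^t,z^t\},
\end{equation}
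and so $\E|\hat x_t|^2\leq\E|\E\{(h\eps)_t\mid y,z\}|^2$. Also, $\hat w_t=\E\{(W\eps)_t\mid y,z\}$. Applying~\eqref{eq:average} to $h$ and to $W$ gives
\begin{equation}\label{eq:converse}
U(\gamma)\leq J(\Pi,Q)\leq D(Q)\qquad\text{for all }Q\in\cA.
\end{equation}

Next, we find a saddle pair. Each $J(\Pi,\cdot)$ is convex and continuous, so $D$ is convex and lower semicontinuous. It is coercive, since
\begin{equation}\label{eq:coercive}
D(Q)\geq J(I,Q)=\|H+Q\|^2-\delta\|W\|^2 .
\end{equation}
Thus $D$ has a minimizer $Q$ in the Hilbert space $\cA$. The set $\cP$ is convex and weak-$*$ compact in $L^\infty$. Each $J(\cdot,Q')$ is affine and weak-$*$ continuous, because $M_{Q'}$ is integrable. By the minimax theorem~\cite{Sion}, some $\Pi\in\cP$ satisfies
\begin{equation}\label{eq:chain}
D(Q)\leq\inf_{Q'\in\cA}J(\Pi,Q')\leq J(\Pi,Q)\leq D(Q).
\end{equation}
This gives (a). It also shows that $Q$ minimizes $J(\Pi,\cdot)$. Setting the derivative to zero yields $\int\Tr((H+Q)\Pi Q'^*)=0$ for all $Q'\in\cA$, which is (b).

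Now let $(\Pi,Q)$ be any saddle pair. Let $v'$ be independent stationary Gaussian noise with density $\Pi-\Pi^2$, and put $e=\Pi\eps+v'$. The spectral density of $e$ and its cross-spectral density with $\eps$ both equal $\Pi$. Hence $\eps-e$ is independent of $e$ and has density $I-\Pi$. The process $y=he=F\eps+hv'$ has the form~\eqref{eq:policy}. It is a valid policy by (b), with $r=v'$. Since $Z(I-\Pi)Z^*=0$, we have $z=Ze$. Both $y$ and $z$ are thus functions of $e$, and
\[
\E|\hat w_t|^2\leq\E|(We)_t|^2=\int\Tr(W\Pi W^*).
\]
Furthermore, $\E\{(h\eps)_t\mid e\}=y_t$. By~\eqref{eq:future} and the tower property, $\hat x_t=y_t$, so $\E|\hat x_t|^2=\int\Tr(h\Pi h^*)$. The gain is therefore at least $J(\Pi,Q)=D(Q)$. Together with~\eqref{eq:converse}, this proves (ii) and the formula for $V$.

Finally, if $\gamma$ is a stationary equilibrium and $Q$ minimizes $D$, then~\eqref{eq:converse} shows that $\Pi_\gamma$ satisfies~\eqref{eq:chain}. This proves (iii).
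\end{proof}

\begin{remark}
The number $D(0)$ is obtained by solving the static game at each frequency. The whole effect of real-time operation is carried by $Q$. Adding a function of future data to the state changes nothing for the receiver, and the theorem says that the least favourable such addition gives the exact value.
\end{remark}

We can now say when the two extreme policies are optimal. If $W^*W$ is bounded with a bounded inverse, spectral factorization gives $W^*W=R^*R$, where $R$ and $R^{-1}$ are bounded filters whose coefficients vanish for $k>0$. Define
\[
\delta_0=\max\{\delta\geq0: H_\cc^*H_\cc\geq\delta W^*W\},\qquad
\delta_1=\big\|[(HR^{-1})_{i+j}]_{i,j\geq0}\big\|_{\ell^2\to\ell^2}^2 .
\]
Thus $\delta_1\in[0,\infty]$ is the squared Hankel norm of $HR^{-1}$, with the coefficient of index zero included.

\begin{corollary}\label{cor:threshold}
Let $Z=0$, and let $W^*W$ be bounded with a bounded inverse. Then silence ($y=0$) is an equilibrium if and only if $\delta\geq\delta_1$. Full disclosure ($y=\eps$) is an equilibrium if and only if $\delta\leq\delta_0$.
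\end{corollary}

\begin{proof}
Silence has gain zero. By Theorem~\ref{thm:value}, $V=0$ if and only if $M_Q\leq0$ for some $Q\in\cA$. This inequality says that $\|HR^{-1}+QR^{-1}\|_\infty\leq\sqrt\delta$, where $\|\cdot\|_\infty$ is the essential supremum of the largest singular value. The map $Q\mapsto QR^{-1}$ is a bijection of $\cA$. The Nehari--Page theorem~\cite{Nehari,Page} states that $\inf_{Q\in\cA}\|G+Q\|_\infty$ equals the norm of $[G_{i+j}]_{i,j\geq0}$ and is attained when finite. The first claim follows.

Full disclosure has $\Pi_\gamma=I$ and gain $\|H_\cc\|^2-\delta\|W\|^2$. If it is an equilibrium, then $(I,Q)$ is a saddle pair for some $Q$. Condition (b) gives $H+Q=H_\cc$, and (a) gives $M_Q\geq0$, so $\delta\leq\delta_0$. Conversely, if $\delta\leq\delta_0$, then its gain equals $D(H_\cc-H)\geq V$.
\end{proof}

For a scalar stream, the game reduces to finitely many equations. We use three standard facts about Hardy spaces~\cite[Ch.~2]{Duren}. First, a nonzero causal integrable function has an integrable log-modulus, and so it vanishes only on a null set. Second, if $0\leq\Pi\leq1$ is even and $\log\Pi$ is integrable, then the \emph{outer factor}
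\[
O(\zeta)=\exp\Big(\frac12\int\frac{e^{i\omega}+\zeta}{e^{i\omega}-\zeta}\log\Pi(\omega)\Big),\qquad|\zeta|<1,
\]
defines a bounded causal filter with $|O|^2=\Pi$. Third, if $F$ is a causal filter and $F/O$ is square integrable, then $F/O$ is causal (Smirnov's theorem).

\begin{theorem}\label{thm:scalar}
Let $d=1$ and $Z=0$, let $|W|$ be bounded and bounded away from zero, and let $\delta<\delta_1$. Suppose that $H_\cc=b/a$, where $a$ and $b$ are polynomials of degree at most $n$ with coefficients in $\R$ and $\R^{n_x}$, respectively, and $a$ has no zeros in $|\zeta|\leq1$. For a nonzero polynomial $p$ of degree at most $n$ with coefficients in $\R^{n_x}$, put
\[
\Pi_p=\min\Big\{1,\frac{|p/a|^2}{\delta|W|^2}\Big\},
\]
and let $O_p$ be the outer factor of $\Pi_p$. Then both sides of
\begin{equation}\label{eq:finite}
a\,\Big[\frac{p}{a\,\overline{O_p}}\Big]_\cc=b
\end{equation}
are polynomials of degree at most $n$, and this equation has a solution $p$. For every solution,
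\[
y=\frac pa\,(O_p\eps+v'')
\]
is an equilibrium, where $v''$ is independent stationary Gaussian noise with density $1-\Pi_p$. The value is $V=\int(|p/a|^2-\delta|W|^2)_+$.
\end{theorem}

\begin{proof}
Since $|p|^2$ is a nonzero trigonometric polynomial, $\log\Pi_p$ is integrable. Put $h_p=p/(a\overline{O_p})$. Then $|h_p|^2=\max\{|p/a|^2,\delta|W|^2\}$ is bounded. The function $\zeta^n\overline{ah_p}=\zeta^n\bar p/O_p$ is causal by Smirnov's theorem, so $ah_p$ has no coefficients of index above $n$. The same is true of $a(h_p-[h_p]_\cc)$. Hence the causal function $a[h_p]_\cc$ is a polynomial of degree at most $n$.

Suppose that $p$ solves~\eqref{eq:finite}. Then $Q=h_p-H$ lies in $\cA$, and $M_Q=(|p/a|^2-\delta|W|^2)_+$. We have $\Pi_p=1$ wherever $M_Q>0$, which gives (a). The filter $h_p\Pi_p=pO_p/a$ is causal, which gives (b). Theorem~\ref{thm:value}(ii) now yields the stated policy and value, since $N=(1-\Pi_p)pp^*/|a|^2$.

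It remains to find a solution. Take a saddle pair $(\Pi,Q)$, with $h=H+Q$ and $F=h\Pi$. Corollary~\ref{cor:threshold} gives $J(\Pi,Q)=V>0$, so $F\neq0$ and $\log|F|$ is integrable. From $|F|=|h|\Pi$, we see that $\Pi>0$ and that $\log\Pi$ is integrable. Let $O$ be the outer factor of $\Pi$, and define
\[
p=ah\overline{O}=aF/O .
\]
Since $ah=b+a(h-H_\cc)$, the first expression is square integrable and has no coefficients of index above $n$. The second is causal by Smirnov's theorem. Thus $p$ is a nonzero polynomial of degree at most $n$, with $|p/a|^2=|h|^2\Pi$. Because $\Pi>0$, condition (a) gives $|h|^2\geq\delta|W|^2$, with equality wherever $\Pi<1$. It follows that $\Pi=\Pi_p$ and $h=h_p$. Since $[h]_\cc=H_\cc$, the polynomial $p$ solves~\eqref{eq:finite}.
\end{proof}

The message is therefore sent without noise at the frequencies where its power $|p/a|^2$ exceeds $\delta|W|^2$, and it is masked elsewhere. A nonzero causal filter cannot vanish on a band, so the sender has to cover what it cannot remove. The next theorem shows that the noise-free property observed in~\cite{FSSC} fails for scalar streams. It also gives a condition under which the property survives.

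\begin{theorem}\label{thm:noise}
Let $Z=0$.
\begin{enumerate}
\item Let $d=1$, let $|W|$ be bounded and bounded away from zero, and let $\delta_0<\delta<\delta_1$. This range is nonempty unless $|H_\cc|/|W|$ is constant. Consider a policy $y=G\eps+v$, where $G$ is a causal filter and $v$ is independent stationary Gaussian noise with density $N$. If $N=0$, or if $G$ and $N$ are both rational, then the policy is not an equilibrium.
\item Let $n_x=1$, let $d$ be arbitrary, and let $H_\cc$ be rational. Suppose that some causal $1\times d$ filter $G$ satisfies $GW^*=0$ and $\int GH^*\neq0$, so that $G\eps$ is useful to the receiver and uncorrelated with $w$. Then the equilibrium~\eqref{eq:policy} has $N=0$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Full disclosure has positive gain when $\delta<\|H_\cc\|^2/\|W\|^2$. This ratio is therefore at most $\delta_1$, and it exceeds $\delta_0$ unless $|H_\cc|/|W|$ is constant.

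Let $\gamma$ be a stationary equilibrium and let $Q$ minimize $D$, so that $(\Pi_\gamma,Q)$ is a saddle pair. Since $V>0$, we have $M_Q>0$ on a set of positive measure, and (a) forces $\Pi_\gamma=1$ there. On the other hand, $\Pi_\gamma$ is not identically one. Otherwise (a) and (b) would give $\delta\leq\delta_0$, as in Corollary~\ref{cor:threshold}.

The policy in the statement has $\Pi_\gamma=G^*(GG^*+N)^\dagger G$, where $\dagger$ denotes the pseudoinverse. If $N=0$, this is the indicator of $\{G\neq0\}$, which is identically zero or identically one. If $G$ and $N$ are rational, then $\Pi_\gamma$ is rational, so it equals one either everywhere or on a finite set. Neither case is compatible with the previous paragraph.

(ii) Write $H_\cc=b/a$ with polynomials of degree at most $n$. The function $G\,\zeta^n(ah)^*$ is a product of two causal filters, so it is causal and integrable. It is nonzero, because $\int Gh^*=\int GH^*\neq0$. Hence $Gh^*\neq0$ almost everywhere. If $M_Q\xi=0$ at such a frequency, then $0=GM_Q\xi=(Gh^*)(h\xi)$, and so $h\xi=0$. By (a), $\Pi$ is the identity on the positive eigenspace of $M_Q$ and zero on the negative eigenspace. The range of $\Pi-\Pi^2$ thus lies in $\ker M_Q\subseteq\ker h$, which gives $N=0$.
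\end{proof}

Although finite-dimensional policies may fail to be optimal, they come close, and good ones can be found by convex programming.

\begin{corollary}\label{cor:sdp}
Let $Z=0$, and let $H$ and $W$ be twice continuously differentiable on the unit circle. Maximize $\int\Tr(CX)$, where
\[
C=\begin{bmatrix}-I&H\\H^*&-\delta W^*W\end{bmatrix},\qquad
X=\begin{bmatrix}\Phi&F\\F^*&\Pi\end{bmatrix},
\]
over trigonometric polynomials $X$ of degree at most $K$ with real coefficients, subject to $X\geq0$, $\Pi\leq I$, and $F$ causal. For any maximizer, the policy $y=F\eps+v$, with independent Gaussian noise of density $\Phi-FF^*$, has gain at least $V-O(K^{-2})$.
\end{corollary}

\begin{proof}
For a feasible $X$, Schur complements give $\Phi\geq FF^*$ and $\Pi_\gamma=F^*\Phi^\dagger F\leq\Pi$. Also, $\E|\hat x_t|^2\geq2\E\{x_t^\top y_t\}-\E|y_t|^2$. The gain is therefore at least $\int\Tr(CX)$.

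Take a saddle pair and let $X^\circ$ have the blocks $\Phi=h\Pi h^*$, $F=h\Pi$ and $\Pi$. It is integrable and satisfies all constraints except the bound on the degree. By (b), $\int\Tr(HF^*)=\int\Tr\Phi$, so $\int\Tr(CX^\circ)=V$. Let $j_K$ be a Jackson kernel, that is, an even nonnegative trigonometric polynomial of degree at most $K$ with $\int j_K=1$ and $\int\omega^2j_K=O(K^{-2})$. The convolution $j_K*X^\circ$ is feasible, and its objective is $\int\Tr((j_K*C)X^\circ)$. Taylor's formula gives $\|j_K*C-C\|_\infty=O(K^{-2})$, which completes the proof.
\end{proof}

We turn to the effect of delay. Let $V_L$ be the value when $H$ is replaced by $\zeta^LH$. Keeping $D$ for the functional of the undelayed game, Theorem~\ref{thm:value} gives
\begin{equation}\label{eq:VL}
V_L=\min\{D(Q):Q_k=0\text{ for }k\geq-L\}\ \leq\ V_\infty:=D(0).
\end{equation}
Complex coefficients may be allowed in~\eqref{eq:VL}. Indeed, $D$ is convex and is unchanged when the coefficients are conjugated, so taking their real parts does not increase it.

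For a function on $\R$, we write $\hat f(\kappa)=\int_\R f(\tau)e^{-i\kappa\tau}\dd\tau$, in the sense of distributions, and call the support of $\hat f$ the \emph{frequency support} of $f$. The following function is taken from~\cite{Vaaler}. We verify the properties that we need.

\begin{lemma}\label{lem:vaaler}
The odd continuous function
\[
\Lambda(\tau)=\frac{\sin^2\pi\tau}{\pi^2}\Big(\frac2\tau+\sum_{k\neq0}\frac{\sgn k}{(\tau-k)^2}\Big)
\]
satisfies $|\Lambda|\leq1$ and has frequency support in $[-2\pi,2\pi]$. Moreover, $\int_\R|\tau|\,|\sgn\tau-\Lambda(\tau)|\dd\tau=1/6$.
\end{lemma}

\begin{proof}
Recall that $\sum_{k\in\mathbb{Z}}(\tau-k)^{-2}=\pi^2/\sin^2\pi\tau$. The series for $\Lambda$ therefore converges boundedly. Each of its terms has frequency support in $[-2\pi,2\pi]$, and hence so does $\Lambda$. For $\tau>0$, the same identity and the telescoping sum $1/\tau=\sum_{k\geq0}(\tau+k)^{-1}(\tau+k+1)^{-1}$ give
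\[
1-\Lambda(\tau)=\frac{\sin^2\pi\tau}{\pi^2}\sum_{k\geq0}\frac1{(\tau+k)^2(\tau+k+1)^2}.
\]
This lies in $[0,1]$ and is $O(\tau^{-3})$. The integrand in the lemma is thus $g(\tau)=|\tau|-\tau\Lambda(\tau)$, which is continuous, is $O(\tau^{-2})$, and vanishes at the integers. For $|\kappa|>2\pi$, its transform equals that of $|\tau|$, namely $-2/\kappa^2$. By continuity, this also holds for $|\kappa|=2\pi$. Poisson summation gives $0=\hat g(0)-\sum_{k\neq0}2/(2\pi k)^2=\hat g(0)-1/6$.
\end{proof}

If $Z$ is rational, then $\Pi_z=Z^*(ZZ^*)^\dagger Z$ agrees almost everywhere with a bounded rational function. We use this version, which is analytic in $\omega$.

\begin{theorem}\label{thm:delay}
Let $H$, $W$ and $Z$ be rational with no poles on the unit circle, and put
\[
A=P(H^*H-\delta W^*W)P+\Pi_z .
\]
Suppose that all zeros $\omega_1,\dots,\omega_m$ of $\det A(\omega)$ in $(-\pi,\pi]$ are simple. Let $s_j$ be the derivative at $\omega_j$ of the eigenvalue of $A$ that vanishes there. Then
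\[
\lim_{L\to\infty}L^2\,(V_\infty-V_L)=\frac\pi6\sum_{j=1}^m|s_j| .
\]
If $m=0$, then $V_\infty-V_L$ decays at least exponentially in $L$.
\end{theorem}

\begin{proof}
Let $\Pi_+(\omega)$ be the projection onto the positive eigenspace of $A(\omega)$. Then $\Pi_+\geq\Pi_z$ and $J(\Pi_+,0)=V_\infty$. Since the zero at $\omega_j$ is simple, exactly one eigenvalue $\lambda_j$ vanishes there. Near $\omega_j$, it is smooth and has a smooth unit eigenvector $\xi_j$, and $s_j=\lambda_j'(\omega_j)\neq0$. The matrix $A$ is the identity on the range of $\Pi_z$, so $P\xi_j=\xi_j$ and
\[
\lambda_j=|H\xi_j|^2-\delta|W\xi_j|^2 .
\]
It follows that $H\xi_j\neq0$ at $\omega_j$. Otherwise $W\xi_j$ would vanish there too, and we would have $s_j=0$.

\emph{Step 1: a lower bound on $V_L$.} Let $Q$ attain the minimum in~\eqref{eq:VL}. By~\eqref{eq:coercive}, $\|Q\|$ is bounded independently of $L$. For any measurable $\Pi$ with $\Pi_z\leq\Pi\leq I$, we get
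\begin{equation}\label{eq:tail}
V_L\geq J(\Pi,Q)\geq J(\Pi,0)+2\re\int\Tr(H\Pi Q^*)\geq J(\Pi,0)-c\Big(\sum_{k<-L}|(H\Pi)_k|^2\Big)^{1/2},
\end{equation}
where $c$ depends on neither $L$ nor $\Pi$. If $m=0$, then $H\Pi_+$ is analytic and its coefficients decay exponentially. Taking $\Pi=\Pi_+$ proves the last claim. From now on, $m\geq1$.

Choose smooth cutoffs $0\leq\chi_j\leq1$, equal to one near $\omega_j$, with disjoint supports. Make the supports so small that $\lambda_j$ and $\xi_j$ have the above properties on them and $\lambda_j$ has the sign of $s_j(\omega-\omega_j)$. Fix $\eta\in(0,1)$, put $\ell=(1-\eta)L$, and define
\[
\varphi_j(\omega)=\frac12+\frac{\sgn s_j}{2}\,\Lambda\Big(\frac{\ell(\omega-\omega_j)}{2\pi}\Big),\qquad
\Pi=\Pi_++\sum_j\chi_j\big(\varphi_j-\mathbf 1_{\{\lambda_j>0\}}\big)\xi_j\xi_j^* .
\]
This replaces the eigenvalue of $\Pi_+$ along $\xi_j$ by a number in $[0,1]$, so $\Pi_z\leq\Pi\leq I$.

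We claim that the last term of~\eqref{eq:tail} is $o(L^{-2})$. The function $H\Pi$ is the sum of a smooth periodic function that does not depend on $L$ and the terms $\Psi_j\varphi_j$, where $\Psi_j=\chi_jH\xi_j\xi_j^*$. Regard $\Psi_j$ as a smooth, compactly supported function on $\R$. For $k<-L$, put $\rho=|k|-\ell\geq\eta L$. A smooth cutoff in frequency splits $\Psi_j$ into a Schwartz function with frequency support in $[-\rho/2,\rho/2]$ and a remainder whose $L^1$ norm is $O(\rho^{-q})$ for every $q$. The first part contributes nothing to the $k$th coefficient of $\Psi_j\varphi_j$, since $\varphi_j$ has frequency support in $[-\ell,\ell]$. The remainder contributes $O(\rho^{-q})$, since $|\varphi_j|\leq1$. Summing over $k$ proves the claim.

Next, we substitute $\omega=\omega_j+2\pi\tau/\ell$ and use $|\lambda_j|=O(|\omega-\omega_j|)$. Dominated convergence and Lemma~\ref{lem:vaaler} give
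\[
V_\infty-J(\Pi,0)=\sum_j\int\chi_j|\lambda_j|\,\big|\varphi_j-\mathbf 1_{\{\lambda_j>0\}}\big|
=\sum_j\frac1{2\pi}\Big(\frac{2\pi}{\ell}\Big)^2\frac{|s_j|}{12}+o(L^{-2}).
\]
Letting $L\to\infty$ and then $\eta\to0$, we obtain $\limsup L^2(V_\infty-V_L)\leq\frac\pi6\sum_j|s_j|$.

\emph{Step 2: an upper bound on $V_L$.} Let $f$ be a real Schwartz function whose frequency support is disjoint from $[-1,1]$. Its negative-frequency part $f^-$ is a Schwartz function with zero integral, and $f=2\re f^-$. Let $B_j$ be the value of $H\xi_j\xi_j^*/|H\xi_j|^2$ at $\omega_j$, and put
\[
Q(\omega)=\frac1L\sum_js_jB_j\sum_{n\in\mathbb{Z}}f^-\big(L(\omega-\omega_j+2\pi n)\big).
\]
The coefficient $Q_k$ is a multiple of $\widehat{f^-}(k/L)$, so it vanishes for $k\geq-L$. With $\Delta=H^*Q+Q^*H+Q^*Q$, equation~\eqref{eq:VL} gives
\[
V_L-V_\infty\leq D(Q)-D(0)=\int\Theta,\qquad\Theta=\Tr(\Pi_z\Delta)+\Tr(A+P\Delta P)_+-\Tr A_+ .
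\]
Divide the circle into $m$ arcs, each with one $\omega_j$ in its interior. On the $j$th arc, substitute $\omega=\omega_j+\tau/L$. There $L|Q|=O((1+\tau^2)^{-1})$ uniformly in $L$, because the terms centred elsewhere contribute $O(L^{-2})$ and $|\tau|\leq2\pi L$. The map $X\mapsto\Tr X_+$ is Lipschitz, so $L\Theta$ satisfies the same bound.

In the next three displays, $H$, $A$, $\Pi_+$ and $\xi_j$ are evaluated at $\omega_j$. For fixed $\tau$,
\[
L\Delta\longrightarrow Y_j(\tau)=s_j\big(f^-(\tau)H^*B_j+\overline{f^-(\tau)}B_j^*H\big),\qquad\xi_j^*Y_j(\tau)\xi_j=s_jf(\tau).
\]
First-order perturbation of eigenvalues gives, for Hermitian $X$ and $t\downarrow0$,
\[
\Tr(A+tX)_+=\Tr A_++t\Tr(\Pi_+X)+t(\xi_j^*X\xi_j)_++o(t).
\]
Applying this with $t=1/L$ to $X=\tau A'(\omega_j)+PY_j(\tau)P$ and to $X=\tau A'(\omega_j)$, we find
\[
L\Theta\longrightarrow\Tr(\Pi_+Y_j(\tau))+\big(s_j(\tau+f(\tau))\big)_+-(s_j\tau)_+ .
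\]
The functions $Y_j$ and $f$ have zero integral, and $u_+=(u+|u|)/2$. By dominated convergence,
\begin{equation}\label{eq:dual}
\limsup_{L\to\infty}L^2(V_L-V_\infty)\leq\frac1{4\pi}\sum_j|s_j|\int_\R\big(|\tau+f(\tau)|-|\tau|\big)\dd\tau .
\end{equation}

\emph{Step 3: the choice of $f$.} Let $\mathcal K_n(\tau)=\sum_{|k|<n}(1-|k|/n)e^{ik\tau}\geq0$ be the Fej\'er kernel. Let $\chi$ be an even Schwartz function with compact frequency support, $0\leq\chi\leq1$ and $\chi(0)=1$. For $\beta>1$ and $\sigma>0$, take
\[
f(\tau)=\tau\,\chi(\tau/\sigma)\,\big(\mathcal K_n(\beta\tau)-1\big).
\]
For large $\sigma$, its frequency support is disjoint from $[-1,1]$. Since $\tau+f(\tau)$ is a nonnegative multiple of $\tau$, the integral in~\eqref{eq:dual} equals
\[
\sum_{0<|k|<n}\Big(1-\frac{|k|}n\Big)\int_\R|\tau|\,\chi(\tau/\sigma)\cos(k\beta\tau)\dd\tau .
\]
After two integrations by parts, the $k$th integral becomes
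\[
-\frac2{k^2\beta^2}\Big(1+\int_0^\infty(u\chi(u))''\cos(k\beta\sigma u)\dd u\Big),
\]
which tends to $-2/(k\beta)^2$ as $\sigma\to\infty$ by the Riemann--Lebesgue lemma. Letting $n\to\infty$ and $\beta\downarrow1$, the sum tends to $-2\pi^2/3$. Hence~\eqref{eq:dual} gives $\liminf L^2(V_\infty-V_L)\geq\frac\pi6\sum_j|s_j|$, which matches Step~1.
\end{proof}

\begin{remark}
Suppose that the sender sees $(x,w,z)$ itself and that their joint spectral density is rational and nonsingular at every frequency. On the range of $P$, the matrix $A$ is then congruent to $\mathrm{diag}(I,-\delta I)$. Thus $m=0$, and the loss is exponentially small. For a scalar stream without side information, $A=|H|^2-\delta|W|^2$. The $\omega_j$ are then the edges of the bands that the sender would like to reveal, and each edge costs $\pi|s_j|/(6L^2)$. No nonlinear or time-varying policy can reduce this constant.
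\end{remark}

\section{Numerical Example}\label{sec:example}
Consider a storage level that is driven by a private demand,
\[
x_t=\alpha x_{t-1}+w_t,\qquad0<\alpha<1,
\]
where $w=\eps$ is scalar and there is no side information. Here $H=1/(1-\alpha\zeta)$ and $W=1$. The Hankel matrix is $[\alpha^{i+j}]$, so Corollary~\ref{cor:threshold} gives
\[
\delta_0=(1+\alpha)^{-2},\qquad\delta_1=(1-\alpha^2)^{-2}.
\]
In contrast, $V_\infty$ stays positive until $\delta$ reaches $(1-\alpha)^{-2}$.

In Theorem~\ref{thm:scalar}, we try a constant $p>0$ and put $\theta=\delta/p^2$, so that $\Pi_p=\min\{1,|H|^2/\theta\}$. Since $[H/\overline{O_p}]_\cc=H/O_p(\alpha)$, equation~\eqref{eq:finite} reads $p=O_p(\alpha)$. Equivalently,
\[
\log\delta=(1-\alpha^2)\int|H|^2\log\min\{\theta,|H|^2\}.
\]
As $\theta$ increases from $\min|H|^2$ to $\max|H|^2$, the right side increases continuously from $\log\delta_0$ to $\log\delta_1$. This single equation therefore gives an equilibrium for every intermediate privacy ratio.

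Take $\alpha=0.8$. Full disclosure is optimal up to $\delta_0\approx0.309$, and silence is optimal from $\delta_1\approx7.72$. With unlimited delay, communication would remain worthwhile up to $\delta=25$. The choice $\theta=(1+\alpha^2)/(1-\alpha^2)^2\approx12.65$ corresponds to $\delta\approx6.12$ and $p^2\approx0.483$. The message is then free of noise for $|\omega|\leq0.221$ and is masked at higher frequencies. The error of the receiver falls from $2.78$ to $1.43$, while that of the malicious agent falls from $1$ to $0.82$. The value is $V\approx0.240$, whereas no noise-free time-invariant filter has a positive gain. At the same privacy ratio, $V_\infty\approx1.11$, and the crossings lie at $\omega\approx\pm0.395$ with $|s_j|\approx23.1$. Theorem~\ref{thm:delay} gives $L^2(V_\infty-V_L)\to24.2$, to three significant figures.

\section{Conclusions and Future Work}\label{sec:conclusions}
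We solved the quadratic Gaussian privacy game for stationary streams with common side information, a real-time receiver, and a malicious agent that keeps the whole record. The value is the minimum of a convex functional over strictly anticausal filters, and a linear Gaussian policy attains it. Under the nondegeneracy and rationality assumptions stated above, this formula gives the privacy ratio at which communication stops, an explicit equilibrium for scalar streams, and the exact leading term of the loss due to a finite delay. We have not determined the delay law when $\det A$ has multiple zeros or vanishes identically. Other open directions are an explicit form of the equilibrium for vector streams and the game in which the receiver also controls the state.

\end{document}
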